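# Clustering Noisy Data with the Right Number of Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

A common response to noisy data is to ask the clustering algorithm for more clusters. Too few extra clusters let the noise force true clusters together, and too many split them. We ask whether some number in between always works. For true clusters of $m$ points and radius $1$, at separation $\sigma$, we show that the least number of adversarial points that defeats $k$-means for *every* number of clusters is $(1+o(1))\,m(\sigma/4)^{2/3}$. A "garbage collecting" cluster, the standard alternative, is defeated by $2m+2$ points at any separation. We also determine this quantity up to constant factors for every power of the Euclidean distance. For $k$-medians it is only $\Theta(m\log\sigma)$. When the dimension is unrestricted, $k$-means tolerates more noise than any other power, and all higher powers can be defeated by a vanishing fraction of noise.

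## 1. Introduction

Suppose that a dataset consists of $k$ tight, well separated groups together with $z$ arbitrary points, the noise. We want a clustering that keeps each group whole and keeps different groups apart. Ben-David & Haghtalab (2014) compared two ways of adapting a centroid-based algorithm to this task. The *$\delta$-Truncated paradigm* caps distances at $\delta$ and sends far-away points to a garbage cluster. The *$p$-Increased paradigm* runs the unchanged algorithm with $k+p$ clusters. They proved guarantees for the first. For the second, they constructed inputs on which $k$-means fails for every $p<z$.

Large values of $p$ fail as well, because spare centers end up inside the groups. Is there always a right value of $p$? The answer is not evident. Noise placed on both sides of a group can attract two centers whose boundary runs through it. An adversary may hope to split one group in this way before two others have been separated, so that no $p$ succeeds.

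We determine how much noise such an attack requires when the cost of a point is the $q$-th power of its distance to its center. For groups of size $m$, radius $1$ and separation $\sigma$, the answer has the following order.

| Power | Fixed dimension | Unrestricted dimension |
|---|---|---|
| $0<q\le 1$ | $m\log\sigma$ | $m\log\sigma$ |
| $1<q\le 2$ | $m\,\sigma^{q(q-1)/(2q-1)}$ | $m\,\sigma^{q(q-1)/(2q-1)}$ |
| $q>2$ | $m\,\sigma^{q/(q+1)}$ | $m^{2/q}\,\sigma^{2/(q+1)}$ |

For truncation, every entry of the corresponding table is $\Theta(m)$. So once both paradigms are tuned, extra clusters tolerate arbitrarily more noise than a garbage cluster as the separation grows. The exception is $q>2$ in high dimension, where extra clusters fail with $o(m)$ noise points as $m$ grows. The table also reverses the usual ranking of $k$-means ($q=2$) and $k$-medians ($q=1$).

The advantage of $k$-means comes from its sensitivity. A mean moves toward any group that joins its cell, and this makes a boundary through a tight group unstable. A median can be held in place by $O(m)$ noise points.

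Section 4 explains how we choose $p$, and Section 5 states the main theorem. Section 6 proves the guarantees, and Section 7 gives matching constructions. Section 8 compares the two paradigms.

## 2. Related Work

Ackerman et al. (2013) showed that, with a fixed number of clusters, any algorithm that detects well separated structure can be misled by a few added points. Ben-David & Haghtalab (2014), building on the noise cluster of Dave (1991), avoided this by truncation. We use their model and their two paradigms. In our notation, their exact recovery guarantee (Theorem 3 there) allows $(1-o(1))m$ noise points as $\sigma\to\infty$.

Later exact recovery guarantees for variants of $k$-means also allow $O(m)$ adversarial points. These include the semidefinite relaxation of the truncated objective by Kushagra et al. (2017) and the algorithm of Dutta et al. (2017) for stable instances. Purpose-built algorithms handle more noise when it contains no dense subsets (Kushagra et al., 2016), or when the goal is a list of approximate means (Charikar et al., 2017). We make no assumption on the location of the noise and leave the objective unchanged.

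The closest idea to ours appears in Hennig (2004). He showed that estimating the number of components by an information criterion improves the breakdown behavior of one-dimensional mixture models, because outliers receive their own components. His bounds depend on the dataset, and for some datasets the breakdown point of the parameters exceeds one half. Zhang & Amini (2021) give conditions under which $k$-means with too many clusters returns a refinement of the true clustering. Our main difficulty is to rule out a proper refinement. We are not aware of earlier tight bounds for this question, or of an exact recovery guarantee for the ordinary $k$-means objective with arbitrary noise and unbounded $z/m$.

We borrow two tools. Charging a price per center is the facility location relaxation (Jain & Vazirani, 2001), known for squared distances as DP-means (Kulis & Jordan, 2012). The observation that recentering can make a reassignment profitable near a cell boundary underlies Hartigan's method (see Telgarsky & Vattani, 2010). We apply it to a whole group at once.

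## 3. Preliminaries

A dataset $\mathcal X$ is a finite multiset in $\mathbb R^d$. Fix $q>0$. For a finite nonempty set of centers $S\subseteq\mathbb R^d$, let
$$\Lambda_{\mathcal X}(S)=\sum_{x\in\mathcal X}\operatorname{dist}(x,S)^q,\qquad \mathrm{OPT}_n(\mathcal X)=\min_{|S|\le n}\Lambda_{\mathcal X}(S).$$
An *optimal $n$-clustering* is a partition of $\mathcal X$ into at most $n$ *cells*, each with a center, of total cost $\mathrm{OPT}_n(\mathcal X)$. In such a clustering, every point is assigned to a nearest center, and every center minimizes the cost of its own cell.

An *$(m,\sigma)$-instance* is a dataset $\mathcal X=\mathcal I\cup\mathcal N$, where $\mathcal I$ is the union of *groups* $B_1,\dots,B_k$. Each $B_i$ consists of $m$ points within distance $1$ of a point $b_i$, and $\|b_i-b_j\|\ge\sigma$ for $i\ne j$. The noise $\mathcal N$ is arbitrary, and $z=|\mathcal N|$.

A clustering *cuts* a group if the group meets two cells. It *merges* two groups if some cell meets both. It *recovers* $\mathcal I$ if it neither cuts nor merges, that is, if its restriction to $\mathcal I$ is $\{B_1,\dots,B_k\}$.

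The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on $q$. In statements about $q>2$ in a fixed dimension, they may also depend on $d$. The same convention applies to the words "sufficiently large".

## 4. Robustifying Paradigms

**Definition 1** (Ben-David & Haghtalab, 2014)**.** The *$p$-Increased paradigm* returns an optimal $(k+p)$-clustering. The *$\delta$-Truncated paradigm* chooses $k$ centers $S$ minimizing $\sum_x\min\{\delta,\operatorname{dist}(x,S)\}^q$. It puts all points with $\operatorname{dist}(x,S)\ge\delta$ into one additional cell and assigns the others to nearest centers.

We call $p\ge0$ *good* for an instance if every optimal $(k+p)$-clustering recovers $\mathcal I$. We find good values by putting a price on centers.

**Definition 2.** For $f>0$, an *$f$-optimal clustering* consists of a set $S$ minimizing $\Lambda_{\mathcal X}(S)+f|S|$ and an assignment of each point to a nearest center.

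In an $f$-optimal clustering, adding a center saves at most $f$. Using one center fewer costs at least $f$. No change that preserves the number of centers saves anything.

**Lemma 1.** *If every $f$-optimal clustering recovers $\mathcal I$, then some $p$ with $0\le p\le z$ is good.*

*Proof.* Take an $f$-optimal clustering, with $n$ centers. Its cells are nonempty and exactly $k$ of them meet $\mathcal I$, so $k\le n\le k+z$. Any optimal $n$-clustering has no more centers and no larger cost, so it is also $f$-optimal. Hence $p=n-k$ is good. □

**Lemma 2.** *Let $\sigma>8$ and let all groups have at least $m$ points. If $f<m((\sigma/2-3)^q-1)$, then no $f$-optimal clustering merges two groups.*

*Proof.* Suppose that the cell of $c$ meets $B_i$ and $B_j$. We may assume that $\|c-b_i\|\ge\sigma/2$. Some point of $B_i$ is then at distance at least $\sigma/2-1$ from $S$, so all its points are at distance at least $\sigma/2-3$. Adding the center $b_i$ saves at least $m((\sigma/2-3)^q-1)>f$, a contradiction. □

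In particular, for sufficiently large $\sigma$ there are no merges at any price $f\le m(\sigma/4)^q$.

## 5. A Measure of Robustness

**Definition 3.** The *breakdown size* $\tau_{q,d}(m,\sigma)$ is the least number of noise points in an $(m,\sigma)$-instance in $\mathbb R^d$, with any number of groups, for which no $p$ is good. We write $\tau_{q,\infty}=\min_d\tau_{q,d}$.

**Theorem 1.** *For sufficiently large $\sigma$ and sufficiently large even $m$,*
$$\tau_{q,d}(m,\sigma)\asymp\begin{cases}
m\log\sigma & 0<q\le1,\ \ 1\le d\le\infty,\\
m\,\sigma^{q(q-1)/(2q-1)} & 1<q\le2,\ \ 1\le d\le\infty,\\
m\,\sigma^{q/(q+1)} & q>2,\ \ 1\le d<\infty,\\
m^{2/q}\,\sigma^{2/(q+1)} & q>2,\ \ d=\infty.
\end{cases}$$
*Moreover, as $\sigma\to\infty$, uniformly in $d$ and in even $m$,*
$$\tau_{2,d}(m,\sigma)=(1+o(1))\,m\,(\sigma/4)^{2/3}.$$

The lower bounds are Theorems 2–4, and the upper bounds are Theorems 5 and 6.

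Applied with $z=0$, Theorems 2–4 show that $\{B_1,\dots,B_k\}$ is the optimal $k$-clustering of $\mathcal I$. Recovery is therefore the same as $0$-robustness in the sense of Ben-David & Haghtalab (2014).

## 6. Robustness of the $p$-Increased Paradigm

By Lemma 2, it remains to show that cutting a group at a high price takes a lot of noise.

### The $k$-means cost

For $k$-means we give an explicit condition, which also allows groups of different sizes.

**Theorem 2.** *Let $q=2$ and $\sigma>8$, and let the groups have sizes $m_1,\dots,m_k\ge m$. Suppose that*
$$16(z+3m_i)^3\le m\,m_i^2(\sigma-8)^2\quad\text{for all } i.$$
*Then for $f=m(\sigma-8)^2/4$, every $f$-optimal clustering recovers $\mathcal I$, and some $p\le z$ is good. For an $(m,\sigma)$-instance, the condition reads*
$$z\le m\Big(\big(\tfrac{\sigma-8}{4}\big)^{2/3}-3\Big).$$

For example, four equal groups at separation $1000$ are recovered exactly even when $90\%$ of the data is adversarial. The price does not depend on $k$ or on the noise.

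The proof rests on the following lemma.

**Lemma 3.** *Let $q=2$. If an $f$-optimal clustering without merges cuts a group $B$ of size $m$, then $f<4(z+3m)^3/m^2$.*

*Proof.* Let $C_1,\dots,C_s$ be the cells meeting $B$, where $s\ge2$, and let $c_1,\dots,c_s$ be their centroids. Let $B\cap C_i$ have size $n_i$ and centroid $a_i$, and let $z_i=|C_i|-n_i$. Since there are no merges, $\sum_i z_i\le z$. Let $D_i$ be the distance from $c_i$ to the convex hull of $B$, and put $u_i=D_i^2/(z_i+m)$.

Fix $j$ and move all of $B$ into $C_j$. With the centers held fixed, the cost increases by
$$L_j=\sum_i n_i\big(\|a_i-c_j\|^2-\|a_i-c_i\|^2\big).$$
Now recenter the cells. Replacing the center $c$ of a cell $C$ by its centroid saves $\|\sum_{x\in C}(x-c)\|^2/|C|$. For the new cell $i\neq j$, this vector sum is $-n_i(a_i-c_i)$, of norm at least $n_iD_i$. For the new cell $j$, it has norm at least $(m-n_j)D_j$. Each new cell $i$ has at most $z_i+m$ points, and if it is empty then $D_i=0$. Optimality therefore gives
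$$L_j\ge(m-n_j)^2u_j+\sum_{i\ne j}n_i^2u_i .$$

Multiply by $n_j$ and sum over $j$. The result is
$$\sum_{i<j}2n_in_j\langle a_i-a_j,\,c_i-c_j\rangle\ \ge\ m\sum_i n_i(m-n_i)u_i\ =\ m\sum_{i<j}n_in_j(u_i+u_j).$$
Since $\|a_i-a_j\|\le2$, some pair $i\neq j$ satisfies $m(u_i+u_j)\le4\Delta$, where $\Delta=\|c_i-c_j\|$. By Cauchy–Schwarz, $u_i+u_j\ge(D_i+D_j)^2/(z+2m)$. Also $D_i+D_j\ge\Delta-2$. If $\Delta>2$, it follows that
$$\Delta^2-4\Delta\le(\Delta-2)^2\le4\Delta(z+2m)/m.$$
So in all cases $\Delta\le4(z+3m)/m$.

Uniting $C_i$ and $C_j$ uses one center fewer. Hence
$$f\le\frac{|C_i||C_j|}{|C_i|+|C_j|}\Delta^2\le\frac{z+m}{4}\Delta^2<\frac{4(z+3m)^3}{m^2}.\qquad\square$$

*Proof of Theorem 2.* We have $f=m(\sigma/2-4)^2<m((\sigma/2-3)^2-1)$, so Lemma 2 excludes merges. Lemma 3, applied with $m_i$ in place of $m$, excludes a cut of $B_i$. Lemma 1 gives a good $p$. □

### Powers greater than one

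**Theorem 3.** *Let $q>1$, let $\sigma$ be sufficiently large, and let $f=m(\sigma/4)^q$. Suppose that some $f$-optimal clustering of an $(m,\sigma)$-instance does not recover $\mathcal I$. Then*

1. *$z\gtrsim m\,\sigma^{q(q-1)/(2q-1)}$ if $q\le2$;*
2. *$z\gtrsim m^{2/q}\sigma^{2/(q+1)}$ if $q>2$, with constants independent of $d$;*
3. *$z\gtrsim m\,\sigma^{q/(q+1)}$ if $q>2$, with constants depending on $d$.*

By Lemma 2, such a clustering has no merges, so it cuts some group $B$, contained in the unit ball around $b$. Choose a cell $C$ with $0<|C\cap B|\le m/2$, and let $c$ be its center. We measure how firmly $c$ is held in place by
$$\omega(s)=\max_{\|v\|\le s}\sum_{x\in C}\big(\|x-c-v\|^q-\|x-c\|^q\big).$$
Put $D=\operatorname{dist}(b,S)$, $R=\max\{D,5\}$ and $M=m+z$, so that $|C|\le M$. The next two lemmas bound $\omega$ from below and from above.

**Lemma 4.** *We have $f\le\omega(3R)$ and $mR^{q-1}\lesssim m+\omega(5)$.*

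*Proof.* Every point of $B$ is at distance between $D-1$ and $D+1$ from $S$. So every center whose cell meets $B$ is within $D+2$ of $b$. Delete $c$ and assign $C$ to another such center. This gives $f\le\omega(2D+4)\le\omega(3R)$.

The second claim is trivial if $D<5$. Otherwise, move $c$ a distance $5$ toward $b$. It is now within $D-2$ of every point of $B$. Assign all of $C\cup B$ to it. At least $m/2$ points lie in $B\setminus C$, and each saves at least $(D-1)^q-(D-2)^q\ge(D-2)^{q-1}$. By optimality, $\frac m2(D-2)^{q-1}\le\omega(5)$. □

**Lemma 5.** *If $1<q\le2$, then $\omega(s)\lesssim Ms^q$. If $q>2$, then $\omega(s)\lesssim s^2\sum_{x\in C}(\|x-c\|+s)^{q-2}$.*

*Proof.* Expand each summand to first order in $v$. The linear terms sum to zero, because $c$ minimizes the cost of $C$. The Hessian of $y\mapsto\|y\|^q$ has norm $\lesssim\|y\|^{q-2}$, which gives the claim for $q>2$.

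For $q\le2$, each remainder is $\lesssim\|v\|^q$. When $\|x-c\|\ge2\|v\|$, this follows from the Hessian bound. Otherwise every term of the expansion is itself $\lesssim\|v\|^q$. □

*Proof of Theorem 3.* (1) Lemmas 4 and 5 give $R^{q-1}\lesssim M/m$ and $m\sigma^q\lesssim MR^q$. Hence $\sigma^q\lesssim(M/m)^{(2q-1)/(q-1)}$. For sufficiently large $\sigma$ this forces $z\ge M/2$, and the claim follows.

(2) Let $T=f^{1/q}$. Every data point is within $T$ of its center, since otherwise adding a center at that point would save more than $f$. In particular $R\lesssim T$. The points of $C\cap B$ are within $R+1$ of $c$. With $W=zT^{q-2}/m$, Lemma 5 gives
$$\omega(s)\lesssim m(W+R^{q-2})s^2\quad\text{for } s\le3R.$$
By Lemma 4, $R^{q-1}\lesssim1+W+R^{q-2}$, and so $R^{q-1}\lesssim1+W$. By Lemma 4 again,
$$\sigma^q\lesssim(W+R^{q-2})R^2\lesssim(1+W)^{(q+1)/(q-1)}.$$
For sufficiently large $\sigma$ we get $W\gtrsim\sigma^{q(q-1)/(q+1)}$. Substituting $T=m^{1/q}\sigma/4$ gives $z\gtrsim m^{2/q}\sigma^{2/(q+1)}$.

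(3) Take a $\frac12$-net of the unit sphere with at most $5^d$ points, and let $\rho>0$. Suppose that $x\in C$ has $\|x-c\|\ge\rho$ and that the direction of $x-c$ is within $\frac12$ of the net point $u$. Then $\|x-(c+\rho u)\|\le\|x-c\|-\rho/2$, so a new center at $c+\rho u$ saves at least $(\rho/2)^q$ on $x$. No new center saves more than $f$ in total. Hence
$$|\{x\in C:\|x-c\|\ge\rho\}|\le5^d2^qf/\rho^q.$$
Let $\rho_0=(f/M)^{1/q}$. Integrating this tail bound above $\rho_0$ gives
$$\sum_{x\in C}\|x-c\|^{q-2}\lesssim M\rho_0^{q-2}+f\rho_0^{-2}=2M\rho_0^{q-2}.$$
Thus $\omega(s)\lesssim M(\rho_0+s)^{q-2}s^2$.

The first inequality of Lemma 4 becomes $\rho_0^q\lesssim(\rho_0+R)^{q-2}R^2$, so $\rho_0\lesssim R$. The second then becomes $mR^{q-1}\lesssim MR^{q-2}$, so $R\lesssim M/m$. Therefore $\sigma^q\asymp(M/m)\rho_0^q\lesssim(M/m)^{q+1}$, and we conclude as in (1). □

### The $k$-medians cost and smaller powers

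For $q\le1$, any one price can be defeated with $O(m)$ noise points, as Section 7 shows. However, prices of different orders of magnitude require different noise points.

**Theorem 4.** *Let $q\le1$ and let $\sigma$ be sufficiently large. If an $(m,\sigma)$-instance has no good $p\le z$, then $z\gtrsim m\log\sigma$.*

Let $\eta=\min\{q,1-q\}$ if $q<1$, and $\eta=1$ if $q=1$. Put $\psi(u)=\min\{u,1/u\}^\eta$, with $\psi(0)=0$.

**Lemma 6.** *If $c$ minimizes the cost of a cell $C$ and $\|b-c\|\le R$, where $R>0$, then*
$$\sum_{x\in C}\big(\|x-b\|^q-\|x-c\|^q\big)\le2R^q\sum_{x\in C}\psi\big(\|x-b\|/R\big).$$

*Proof.* Write $\ell=\|x-b\|$. Let $q<1$. The term of $x$ is at most $\ell^q$, which suffices when $\ell\le R$. When $\ell>R$, it is at most $\ell^q-(\ell-R)^q\le R\ell^{q-1}$.

Let $q=1$. By the optimality of $c$, there are vectors $u_x$ with $\|u_x\|\le1$, $\langle u_x,x-c\rangle=\|x-c\|$ and $\sum_xu_x=0$. The left side therefore equals $\sum_x(\|x-b\|-\langle u_x,x-b\rangle)$. Each term is at most $2\ell$. When $\ell>R$, the angle $\theta$ between $x-c$ and $x-b$ is acute and has $\sin\theta\le R/\ell$. The term is then $\ell(1-\cos\theta)\le R^2/\ell$. □

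*Proof of Theorem 4.* Let $\kappa=3+2^{1/q}$ and $J=\lfloor\log_2(\sigma/(2\kappa))\rfloor$. For $1\le j\le J$, put $f_j=m2^{jq}$ and $R_j=\kappa2^j\le\sigma/2$. By Lemmas 1 and 2, for each $j$ some $f_j$-optimal clustering has no merges and cuts a group $B_{i(j)}$.

Let $D$ be the distance from $b_{i(j)}$ to its nearest center. If $D\ge1$, then adding $b_{i(j)}$ saves at least $m((D-1)^q-1)$. Hence $D\le1+2^{1/q}2^j$. Every center whose cell meets $B_{i(j)}$ is thus within $D+2\le R_j$ of $b_{i(j)}$.

Replace two of these centers by the single center $b_{i(j)}$. This costs at least $f_j$, so Lemma 6 gives
$$\frac{m}{2\kappa^q}\le mR_j^{-\eta}+\sum_{x\in\mathcal N}\psi\big(\|x-b_{i(j)}\|/R_j\big).$$

We sum over $j$. Fix $x\in\mathcal N$. At most one $b_i$ is at distance less than $\sigma/2$ from $x$. The terms with $i(j)=i$ are bounded by two geometric series, and every other term is at most $(2R_j/\sigma)^\eta$. So the total contribution of $x$ is $\lesssim1$. It follows that $mJ\lesssim m+z$. □

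## 7. Non-robustness for Every Number of Clusters

We now construct noise that defeats all values of $p$ at once. Call an instance *unrecoverable* if no optimal $(k+p)$-clustering recovers $\mathcal I$, for any $p\ge0$. Throughout this section, $m$ is even.

**Theorem 5.** *For $q=2$, there is an unrecoverable $(m,\sigma)$-instance on a line with seven groups and $(1+o(1))\,m(\sigma/4)^{2/3}$ noise points, as $\sigma\to\infty$.*

**Theorem 6.** *For sufficiently large $m$ and $\sigma$, each of the four orders of magnitude in Theorem 1 is attained by an unrecoverable instance. In the first three cases, the instance lies on a line.*

The arguments apply in any Euclidean space that contains the instance. Both theorems use a chain of small datasets, each of which rules out a range of prices.

For a dataset $G$ and $n\ge2$, let
$$v_n(G)=\mathrm{OPT}_{n-1}(G)-\mathrm{OPT}_n(G),\qquad v_{\ge n}(G)=\sup_{n'\ge n}v_{n'}(G).$$
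Thus $v_n(G)$ is the value of an $n$-th center. Let $e_0,e_1,\dots$ be orthonormal vectors, and let $B$ be the group with $m/2$ points at each of $\pm e_0$. Note that $v_2(B)=\mathrm{OPT}_1(B)\ge m/2$.

**Definition 4.** A *trap* is a dataset consisting of $B$ and noise, such that each of its optimal $2$-clusterings cuts $B$.

**Lemma 7.** *Let $G_0,\dots,G_J$ be traps, and let $P$ be an $(m,\sigma)$-instance with two groups. Suppose that*
$$v_{\ge3}(G_0)<v_2(B),\qquad v_{\ge3}(G_j)<v_2(G_{j-1})\ \ (1\le j\le J),\qquad v_{\ge2}(P)<v_2(G_J).$$
*Then translates of $B,G_0,\dots,G_J,P$, placed far enough apart along $e_0$, form an unrecoverable instance.*

*Proof.* There are $k=J+4$ groups and $J+3$ pieces. Giving each piece one center has a cost that does not depend on the distances between pieces. So when these distances are large, no cell of an optimal $(k+p)$-clustering meets two pieces.

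Let $n(G)\ge1$ be the number of nonempty cells in the piece $G$. These cells form an optimal $n(G)$-clustering of $G$. Transferring a center between pieces cannot lower the cost. Therefore
$$n(G)=1\ \text{ and }\ n(G')\ge2\quad\Longrightarrow\quad v_2(G)\le v_{n(G')}(G').\tag{1}$$

Suppose that no group is cut. Then $n(B)=1$, and $n(G_j)\ne2$ for every $j$. By (1) and the first hypothesis, $n(G_0)\ge3$ is impossible, so $n(G_0)=1$. Inductively, $n(G_j)=1$ for all $j$. By (1) and the last hypothesis, $n(P)=1$. Hence the two groups of $P$ are merged. □

All our traps have the same shape. There are two *hubs* $o_\pm=\pm De_0$, with $D\ge1$. The noise consists of two *heaps* $N_\pm$ of $h$ points each. The heap $N_\pm$ has centroid $o_\pm$, and all its points are at distance $t$ from $o_\pm$. Using the hubs as centers shows that
$$v_{\ge3}(G)\le\mathrm{OPT}_2(G)\le\Lambda_G(\{o_+,o_-\})\le2ht^q+m(D-1)^q.\tag{2}$$

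### The $k$-means cost

**Lemma 8.** *Let $q=2$, $t=0$ and $1\le D\le4h/m$. Then $G$ is a trap, $v_2(G)>(2h-m)D^2$, and $v_{\ge3}(G)\le m(D-1)^2$.*

*Proof.* In an optimal $2$-clustering the two centroids are distinct. No point is equidistant from them, since reassigning it and recentering would lower the cost. The cells are therefore separated by a threshold on the line.

Compared with a single cell, splitting at the origin saves $(2hD+m)^2/(2h+m)$. The only other possibility is to split off one heap, which saves $hD^2(2h+m)/(h+m)$. The first saving is strictly larger, because $4(h+m)>Dm$ gives
$$(2hD+m)^2(h+m)>4h^2D^2(h+m)+hD^2m^2=hD^2(2h+m)^2.$$
So $G$ is a trap. The second saving already exceeds $(2h-m)D^2$. The last claim follows from (2). □

*Proof of Theorem 5.* Let $\lambda\ge256$ be the least integer with
$$16\lambda^2(2\lambda-1)\ge\tfrac14\sigma^2(1+\lambda^{-0.9}).$$
Then $2\lambda=(1+o(1))(\sigma/4)^{2/3}$. Put $h'=\lceil\lambda^{0.9}\rceil m$. Lemma 8 gives four traps.

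| Trap | $h$ | $D$ | $v_{\ge3}/m$ | $v_2/m$ |
|---|---|---|---|---|
| $G_0$ | $h'$ | $1$ | $0$ | $>\lambda^{0.9}$ |
| $G_1$ | $h'$ | $\lambda^{0.4}$ | $<\lambda^{0.8}$ | $>\lambda^{1.7}$ |
| $G_2$ | $h'$ | $\lambda^{0.8}$ | $<\lambda^{1.6}$ | $>\lambda^{2.5}$ |
| $G_3$ | $\lambda m$ | $4\lambda$ | $<16\lambda^2$ | $>16\lambda^2(2\lambda-1)$ |

Let $P$ have $m$ points at each of $\pm\frac\sigma2e_0$ and $h'$ noise points at the origin. Then $\mathrm{OPT}_1(P)=m\sigma^2/2$ and $\mathrm{OPT}_3(P)=0$. The threshold argument of Lemma 8 gives $\mathrm{OPT}_2(P)=\frac{mh'}{m+h'}\cdot\frac{\sigma^2}4$. Hence
$$v_{\ge2}(P)\le\tfrac14m\sigma^2(1+m/h')<v_2(G_3).$$
Lemma 7 applies. The total noise is $2\lambda m+7h'=(1+o(1))\,2\lambda m$. □

### General powers

**Lemma 9.** *Let $m$ be sufficiently large, and let $F=\varphi m$ with $\varphi\ge\frac12$. There is a trap $G$ with $v_{\ge3}(G)<F$ and $v_2(G)\ge2F$ whose number of noise points is*

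- *$\lesssim m$ for $q\le1$, on a line;*
- *$\lesssim m\varphi^{(q-1)/(2q-1)}$ for $1<q\le2$, on a line;*
- *$\lesssim m\varphi^{1/(q+1)}$ for $q>2$, on a line;*
- *$\lesssim m^{2/q}\varphi^{2/(q(q+1))}$ for $q>2$, in a suitable dimension.*

*Proof.* In each case we will show that an optimal $2$-clustering has all of $N_+$ in one cell and all of $N_-$ in the other. We first explain when this forces a cut.

Let $c_\pm$ be the two centers. If both $\|c_\pm-o_\pm\|<1$, then $\|e_0-c_+\|<D<\|e_0-c_-\|$, and symmetrically for $-e_0$. So $B$ is cut.

Let $\xi=\|c_+-o_+\|$, and consider moving $c_+$ to $o_+$. All points of $B$ are within $2D$ of $o_+$. The cost of those in the cell therefore rises by at most $m\xi^q$ if $q\le1$, and by at most $mq(2D)^{q-1}\xi$ if $q>1$. If $t=0$, the cost of $N_+$ falls by $h\xi^q$. If $q>2$, convexity of $s\mapsto s^{q/2}$ gives
$$\|y\|^q\ge t^q+\tfrac q2t^{q-2}(\|y\|^2-t^2),\tag{3}$$
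so the cost of $N_+$ falls by at least $\frac q2ht^{q-2}\xi^2$. The fall cannot exceed the rise. It follows that $\xi<1$, and likewise for $c_-$, under either of the conditions
$$q\le2,\quad t=0,\quad h\ge5mD^{\max\{q-1,0\}};\tag{4}$$
$$q>2,\quad ht^{q-2}>2^qmD^{q-1}.\tag{5}$$

*The case $q\le2$.* Let $\beta=\max\{q-1,0\}$, and take
$$t=0,\qquad D=\max\{1,\varphi^{1/(q+\beta)}\},\qquad h=\lceil5mD^\beta\rceil .$$
By (2), $v_{\ge3}\le\mathrm{OPT}_2\le m(D-1)^q<F$. A single center is at distance at least $D$ from one of the hubs, so $\mathrm{OPT}_1\ge hD^q\ge5F$. Thus $v_2\ge2F$.

Since $h\ge m$ and $\mathrm{OPT}_2\le m(D-1)^q$, an optimal $2$-clustering has a center within $D-1$ of each hub. The heaps therefore lie in their own cells, and (4) applies. Finally, $h\lesssim m\varphi^{\beta/(q+\beta)}$.

In the two remaining cases, we take $D=\max\{1,(\varepsilon\varphi)^{1/(q+1)}\}$ for a constant $\varepsilon\in(0,1)$. Then
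$$m(D-1)^q\le\varepsilon F,\qquad\varepsilon F\le mD^{q+1}\le2F.\tag{6}$$

*The case $q>2$, on a line.* Let $t=\varepsilon D$, and let $h$ be an even integer between $\varepsilon^{1-q}mD$ and twice this number. Each heap has $h/2$ points at distance $t$ on either side of its hub. By (2) and (6),
$$v_{\ge3}\le\mathrm{OPT}_2\le9\varepsilon F,\qquad hD^q\ge\varepsilon^{2-q}F,\qquad ht^{q-2}\ge mD^{q-1}/\varepsilon .$$
Choose $\varepsilon<\min\{1/9,2^{-q}\}$ with $\varepsilon^{2-q}\ge4^q$. Then $v_{\ge3}<F$, and (5) holds. By Jensen's inequality, $\mathrm{OPT}_1\ge hD^q\ge4^qF$, so $v_2\ge2F$.

An optimal $2$-clustering has a center within $D/2$ of each hub. Otherwise one heap alone would cost at least $h(D/4)^q\ge F$. As $t<D/4$, the heaps lie in their own cells. Finally, $h\lesssim m\varphi^{1/(q+1)}$.

*The case $q>2$, in high dimension.* Let $\varepsilon=1/(3q+2)$ and $t=(\varepsilon F)^{1/q}$. By (6) and the choice of $D$,
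$$\varepsilon m/2\le(t/D)^q\le m\varphi^{1/(q+1)}.$$
In particular, $t\ge6D$ for sufficiently large $m$. Let $H\ge\max\{40,4^q\}$ be a sufficiently large constant, and let $h$ be an even integer between $Ht^2/D^2$ and twice this number. Then $h$ has the claimed size. Condition (5) holds, because $ht^{q-2}\ge H\varepsilon F/D^2\ge\frac12H\varepsilon mD^{q-1}$.

Give each hub $h/2$ of the directions $e_1,\dots,e_h$, with no direction shared. The heap of a hub $o$ consists of the points $o\pm te_l$ over its directions. Write each noise point as $x=o(x)+y_x$, where $o(x)$ is its hub. Every set $A$ of noise points satisfies $\|\sum_{x\in A}y_x\|\le t\sqrt{|A|}$.

Let $A$ be the noise in a cell with center $c$, and let $w$ be the component of $c$ orthogonal to $e_0$. We have $\|w\|\le\|o(x)-c\|$ and $2t\sqrt{|A|}\,\|w\|\le\frac12|A|\|w\|^2+2t^2$. Therefore
$$\sum_{x\in A}(\|x-c\|^2-t^2)=\sum_{x\in A}\|o(x)-c\|^2-2\Big\langle\sum_{x\in A}y_x,w\Big\rangle\ge\frac12\sum_{x\in A}\|o(x)-c\|^2-2t^2 .$$
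By (3), any clustering with at most $n$ cells costs at least
$$2ht^q+\tfrac q4t^{q-2}E-qnt^q,\qquad E=\sum_{x\in N_+\cup N_-}\|o(x)-c(x)\|^2,\tag{7}$$
where $c(x)$ is the center of $x$. By (2) and (6), the two hubs cost at most $(2h+1)t^q$. We use these two bounds for $n=1$, for $n\ge3$, and for $n=2$.

For $n=1$, we have $E\ge2hD^2\ge2Ht^2$. Hence $v_2\ge(qH/2-q-1)\varepsilon F\ge2F$.

For $n\ge3$, take an optimal $n$-clustering, padded with empty cells if necessary. Reassigning all $n$ cells to the hubs raises the cost by at most $(qn+1)t^q$. So there are three cells whose reassignment raises it by at most $(3q+1)t^q$. Replacing their three centers by the two hubs shows that $v_n\le(3q+1)\varepsilon F$. Hence $v_{\ge3}<F$.

For an optimal $2$-clustering, (7) gives $E\le10t^2\le hD^2/4$. So there are centers $c_\pm$ within $D/2$ of $o_\pm$. A noise point assigned to the opposite center contributes at least $9D^2/4$ to $E$. Thus each cell contains at least $h/2$ noise points.

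Each center $c$ minimizes the cost of its cell, so it is the mean of the cell with weights $\|x-c\|^{q-2}$. Every noise point is at distance between $t/2$ and $2t$ from $c$, because $t\ge6D$. For $l\ge1$, only two data points have a nonzero $e_l$-coordinate, and these coordinates are $\pm t$. Consequently
$$|\langle c,e_l\rangle|\le\frac{t\,(2t)^{q-2}}{(h/2)(t/2)^{q-2}}=\frac{4^qt}{8h},\qquad\text{so}\qquad|\langle c,y_x\rangle|\le\frac{D^2}{8}.$$
For $x\in N_+$, we conclude that
$$\|x-c_-\|^2-\|x-c_+\|^2\ge\tfrac94D^2-\tfrac14D^2-\tfrac12D^2>0 .$$
The same holds for $N_-$ with the signs exchanged. So the heaps lie in their own cells, and (5) applies. □

*Proof of Theorem 6.* Let $P$ consist of $m$ points at the origin and $m$ points at $\sigma e_0$, so that $v_{\ge2}(P)\le m\sigma^q$. Let $F_j=2^{j-1}m$, and let $J$ be least with $2F_J>m\sigma^q$. For $0\le j\le J$, let $G_j$ be the trap given by Lemma 9 for $F_j$. These datasets satisfy the hypotheses of Lemma 7.

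For $q\le1$, the total noise is $\lesssim m(J+1)\lesssim m\log\sigma$. In the other cases, the bounds of Lemma 9 grow geometrically with $j$. Their sum has the order of the last term, in which $\varphi\le\sigma^q$. This gives the orders stated in Theorem 1. □

## 8. Comparing the Two Paradigms

We have allowed $p$ to depend on the instance, so we give $\delta$ the same freedom. The following simple example shows that this does not take truncation beyond $O(m)$ noise points.

**Proposition 1.** *For all $q$, $m$, $\sigma$ and $k\ge3$, there is an $(m,\sigma)$-instance on a line with $2m+2$ noise points on which the $\delta$-Truncated paradigm fails to recover $\mathcal I$ for every $\delta>0$.*

*Proof.* Put $m$ points at each of $\sigma,2\sigma,\dots,k\sigma$. Put a heap of $m+1$ noise points at each of $\pm L$, where $L=9k\sigma$. Centers at the two heaps and at the first $k-2$ groups cost at most $2m\min\{\delta,2\sigma\}^q$.

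Suppose that an optimal solution recovers $\mathcal I$. Call a group or heap *served* if it is at distance less than $\min\{\delta,L/3\}$ from a center. A center that serves a heap serves nothing else, and served groups lie in different cells. So at least two of the $k+2$ groups and heaps are unserved.

If $\delta>2\sigma$, these two cost more than $2m(2\sigma)^q$. If $\delta\le2\sigma$, both are in the garbage cell. One of them must then be a heap, and they cost at least $(2m+1)\delta^q$. Either case contradicts optimality. □

For $k$-means, tuned extra clusters therefore tolerate more noise than a tuned garbage cluster by a factor of order $\sigma^{2/3}$. This is consistent with the negative results of Ben-David & Haghtalab (2014), which assume $p<z$, whereas our good value may be $p=z$.

Truncation keeps two advantages. It always outputs $k+1$ clusters, one of which is labeled as noise. Its tolerance of $\Theta(m)$ also holds for all powers and dimensions. For $q>2$, fixed $\sigma$ and growing $m$, Theorem 6 shows that no number of extra clusters can match this.

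## 9. Concluding Remarks

For well separated data, a right number of clusters exists up to a noise level that we have determined asymptotically for $k$-means, and up to constants for every power of the distance. For $q>1$, this number is selected by a single price per center that does not depend on the noise.

Our results concern exact minimizers of centroid objectives. We make no claim about running time, and the negative results do not apply to density-based methods such as that of Ester et al. (1996). Our constructions use seven groups for $k$-means and $O(\log\sigma)$ groups in general. We leave open whether the tolerance is larger when there are fewer groups.

## References

Ackerman, M., Ben-David, S., Loker, D., and Sabato, S. Clustering oligarchies. In *AISTATS*, 2013.

Ben-David, S. and Haghtalab, N. Clustering in the presence of background noise. In *ICML*, 2014.

Charikar, M., Steinhardt, J., and Valiant, G. Learning from untrusted data. In *STOC*, 2017.

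Dave, R. N. Characterization and detection of noise in clustering. *Pattern Recognition Letters*, 12(11):657–664, 1991.

Dutta, A., Vijayaraghavan, A., and Wang, A. Clustering stable instances of Euclidean $k$-means. arXiv:1712.01241, 2017.

Ester, M., Kriegel, H.-P., Sander, J., and Xu, X. A density-based algorithm for discovering clusters in large spatial databases with noise. In *KDD*, 1996.

Hennig, C. Breakdown points for maximum likelihood estimators of location–scale mixtures. *The Annals of Statistics*, 32(4):1313–1340, 2004.

Jain, K. and Vazirani, V. V. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *Journal of the ACM*, 48(2):274–296, 2001.

Kulis, B. and Jordan, M. I. Revisiting $k$-means: New algorithms via Bayesian nonparametrics. In *ICML*, 2012.

Kushagra, S., Samadi, S., and Ben-David, S. Finding meaningful cluster structure amidst background noise. In *ALT*, 2016.

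Kushagra, S., Yu, Y., and Ben-David, S. Provably noise-robust, regularised $k$-means clustering. arXiv:1711.11247, 2017.

Telgarsky, M. and Vattani, A. Hartigan's method: $k$-means clustering without Voronoi. In *AISTATS*, 2010.

Zhang, L. and Amini, A. A. Label consistency in overfitted generalized $k$-means. In *NeurIPS*, 2021.
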